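\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\sH}{s_{\mathrm{H}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\RN}{\R_{\mathtt{N}}}
\newcommand{\RF}{\R_{\mathtt{F}}}
\newcommand{\RA}{\R_{\mathtt{A}}}
\newcommand{\BOB}{\R_{\mathtt{BOB}}}
\newcommand{\BOW}{\R_{\mathtt{BOW}}}
\newcommand{\BOWS}{\R_{\mathtt{BOWS}}}
\newcommand{\BOWnew}{\R'_{\mathtt{BOW}}}
\newcommand{\BOWSnew}{\R'_{\mathtt{BOWS}}}
\newcommand{\dmin}{\circ^{\dH,\,\min}}
\newcommand{\dmax}{\circ^{\dH,\,\max}}
\newcommand{\smax}{\circ^{\sH,\,\max}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Surprise Minimization Revision:\\ A Corrected Characterization with a Short Proof}
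\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Haret's \emph{Surprise Minimization Revision Operators} states that nine postulates characterize the Hamming surprise min-max operator. We show that the statement is false as soon as there are two atoms, because the operator violates the ninth postulate. We replace that postulate, keep the other eight, and give a short, self-contained proof that the resulting list characterizes the same operator, for consistent prior beliefs over any finite set of atoms. Throughout, the `new' atoms of the Addition postulate are understood as atoms false in the interpretations involved. The proof needs no reserve of unused atoms. It deletes atoms where the original argument adds them, and it expresses relative surprise as the distance to a Hamming ball.
\end{abstract}

\section{Introduction}
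A belief revision operator tells an agent which of the outcomes allowed by new information to accept, given what it believed before. Such an operator can be described by postulates, in the tradition of \cite{AGM,KM}, or by a numerical rule, such as Dalal's rule of minimizing Hamming distance to the prior belief \cite{Dalal}. A characterization theorem shows that two such descriptions agree.

Haret \cite{Haret} proposed a rule in which each model of the prior belief judges an outcome by how much farther away it is than the nearest available one. This excess is called \emph{relative surprise}, and the \emph{Hamming surprise min-max operator} accepts the outcomes whose largest relative surprise is least. The main result of that paper, its Theorem~3, states that the operator is characterized by eight postulates, which we call \emph{basic}, together with a ninth, $\BOWS$, that reduces arbitrary prior beliefs to complete ones.

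Our aim is a simpler proof of this characterization. For the statement as printed the aim cannot be met, since the statement is false. What we prove is a corrected version, with the same operator, the same basic postulates and both directions of the equivalence, but with a different ninth postulate.

\paragraph{Contributions.}
We give a counterexample on two atoms in which the operator violates $\BOWS$, and continues to do so however the auxiliary formula in that postulate is redefined (Proposition~\ref{prop:failure}). We then prove the corrected characterization (Theorem~\ref{th:surprise}). It holds for consistent priors over any finite set of atoms, with the Addition postulate read as explained in Section~\ref{sec:complete}.

The argument in \cite{Haret} passes through a characterization of a second operator, and it twice requires unused atoms: to equalize the sizes of two interpretations, and to convert surprises into distances. Ours consists of two lemmas. The first equalizes sizes by deleting atoms. The second observes that a surprise already is a distance, namely to a ball that the operator itself defines. As a result, the new postulate mentions neither distances nor cardinalities. Under the same conventions, a few more lines reprove Haret's characterization of the Dalal operator and correct that of the distance min-max operator (Theorem~\ref{th:others}).

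\paragraph{Related work.}
The closest work is \cite{Haret}, and we know of no other proof or earlier correction of its main theorem. We take from it the basic postulates, the plan of settling complete priors first by renamings and flips, and the use of the null and full formulas to compute minima and maxima. Reducing revision to choices between two interpretations is the method of Katsuno and Mendelzon \cite{KM}. Invariance under changes of symbols is studied in \cite{MS}, and the distance min-max operator in \cite{HW}. Families of distance-based operators, as opposed to single operators, are treated in \cite{LMS,BN}.

Enlarging a formula to a Hamming neighborhood goes back to Dalal \cite{Dalal}, and underlies the treatment of revision and merging by dilations \cite{Morpho}. Our second lemma can be read as presenting surprise minimization as the max-merging of balls under a constraint, in the sense of \cite{KP}. As Haret notes, the decision rule involved is minimax regret \cite{Milnor}. No result from these works is assumed in our proofs.

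\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:complete} determines what the basic postulates say. Section~\ref{sec:failure} gives the counterexample. Section~\ref{sec:surprise} proves the corrected theorem, and Section~\ref{sec:others} treats the other two operators. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Propositional logic.}
Fix a finite set $A$ of atoms. An \emph{interpretation} is a subset of $A$, written as a word when convenient, and $[\phi]$ is the set of models of the formula $\phi$. A formula with exactly one model is \emph{complete}. We write $\phi_v$ for a formula whose only model is $v$, and $\mu_{u,w}$ for one whose set of models is $\{u,w\}$, where $u=w$ is allowed. The \emph{null} and \emph{full} formulas are $\epsilon=\phi_\emptyset$ and $\alpha=\phi_A$. The Hamming distance is $\dH(v,w)=|v\sd w|$, with $\sd$ denoting symmetric difference. For consistent $\mu$ we put $\dH(v,\mu)=\min_{w\in[\mu]}\dH(v,w)$.

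A \emph{renaming} $r$ is a permutation of $A$, applied atom by atom to formulas and interpretations. The \emph{flip} $f_v$ negates every occurrence, in a formula, of an atom of $v$. Thus
\[
[r(\mu)]=\{r(w)\mid w\in[\mu]\},\qquad [f_v(\mu)]=\{v\sd w\mid w\in[\mu]\}.
\]

\paragraph{Distance-based belief revision.}
A \emph{revision operator} $\circ$ maps a prior belief $\phi$ and new information $\mu$ to a formula $\phi\circ\mu$. Priors are assumed consistent, so that the minima and maxima below exist. We write $\circ_1\equiv\circ_2$ if the two operators always return equivalent formulas. The \emph{relative surprise} of $v$ at $w\in[\mu]$ is
\[
\sH^\mu(v,w)=\dH(v,w)-\dH(v,\mu).
\]
The \emph{Dalal}, \emph{Hamming distance min-max} and \emph{Hamming surprise min-max} operators are given, in this order, by
\begin{align*}
[\phi\dmin\mu]&=\argmin_{w\in[\mu]}\ \min_{v\in[\phi]}\dH(v,w),\\
[\phi\dmax\mu]&=\argmin_{w\in[\mu]}\ \max_{v\in[\phi]}\dH(v,w),\\
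[\phi\smax\mu]&=\argmin_{w\in[\mu]}\ \max_{v\in[\phi]}\sH^\mu(v,w).
\end{align*}
These sets are empty if $\mu$ is inconsistent. We use five of the postulates of \cite{KM}:
\begin{description}
\item[($\R_1$)] $\phi\circ\mu\models\mu$.
\item[($\R_3$)] $\phi\circ\mu$ is consistent whenever $\mu$ is.
\item[($\R_4$)] $[\phi\circ\mu]$ depends only on $[\phi]$ and $[\mu]$.
\item[($\R_5$)] $(\phi\circ\mu)\land\nu\models\phi\circ(\mu\land\nu)$.
\item[($\R_6$)] $\phi\circ(\mu\land\nu)\models(\phi\circ\mu)\land\nu$ whenever the latter formula is consistent.
\end{description}
The restrictions of $\R_5$ and $\R_6$ to complete $\phi$ are written $\R_5^c$ and $\R_6^c$.

\section{Characterizing Revision of Complete Formulas}\label{sec:complete}
Haret adds three postulates on complete priors, called \emph{Neutrality}, \emph{Flipping} and \emph{Addition}:
\begin{description}
\item[($\RN$)] $r(\phi_v\circ\mu)\equiv r(\phi_v)\circ r(\mu)$ for every renaming $r$.
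\item[($\RF$)] $f_u(\phi_v\circ\mu)\equiv f_u(\phi_v)\circ f_u(\mu)$ for every $u\subseteq A$.
\item[($\RA$)] If $w_1\in[\phi_v\circ\mu_{w_1,w_2}]$, then $[\phi_v\circ\mu_{w_1,w_2\cup x}]=\{w_1\}$ for every nonempty $x\subseteq A$ disjoint from $v\cup w_1\cup w_2$.
\end{description}
In \cite{Haret} the atoms of $x$ are said to be new, in the sense of not appearing in the two formulas. Since a complete formula mentions every atom, we take this to mean that they are false in the models of those formulas. This is how the postulate is applied there, with prior $\epsilon$. The set $x$ has to be nonempty, or else $\RA$ would forbid ties.

The \emph{basic postulates} are $\R_1$, $\R_3$, $\R_4$, $\R_5^c$, $\R_6^c$, $\RN$, $\RF$ and $\RA$.

\begin{lemma}\label{lem:complete}
A revision operator $\circ$ satisfies the basic postulates if and only if it satisfies $\R_1$, $\R_3$, $\R_4$ and, for all $v$ and $\mu$,
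\begin{equation}\label{eq:nearest}
[\phi_v\circ\mu]=\argmin_{w\in[\mu]}\dH(v,w).
\end{equation}
\end{lemma}
\begin{proof}
(``$\Rightarrow$'') By $\R_4$ we may write $C(S)=[\epsilon\circ\mu]$, where $S=[\mu]$. For nonempty $S$ this is a nonempty subset of $S$, by $\R_1$ and $\R_3$. We first determine $C$ on pairs.

If $|u|=|w|$, a renaming that exchanges $u\setminus w$ with $w\setminus u$ and fixes the other atoms swaps $u$ and $w$ and preserves $[\epsilon]$. Hence $C(\{u,w\})=\{u,w\}$, by $\RN$. If $|u|<|w|$, choose $x\subseteq w\setminus u$ of size $|w|-|u|$. Then $u\in C(\{u,w\setminus x\})$ by the previous case, and so $C(\{u,w\})=\{u\}$ by $\RA$.

Now let $S$ be nonempty, fix $w\in C(S)$, and take any $u\in S$. By $\R_5^c$ and $\R_6^c$,
\[
C(S)\cap\{u,w\}=C(\{u,w\}).
\]
This set contains $w$, so $|w|\le|u|$, and it contains $u$ exactly when $|u|=|w|$. Thus $C(S)$ consists of the members of $S$ of least size. By $\R_1$, the same is true for empty $S$. Finally, $\RF$ and $\R_4$ give $f_v(\phi_v\circ\mu)\equiv\epsilon\circ f_v(\mu)$, so $\phi_v\circ\mu$ selects the $w\in[\mu]$ with $|v\sd w|$ least.

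(``$\Leftarrow$'') If a subset of $[\mu]$ contains a minimizer of $\dH(v,\cdot)$ on $[\mu]$, then its own minimizers are exactly the minimizers on $[\mu]$ that it contains. This gives $\R_5^c$ and $\R_6^c$. Renamings and flips preserve $\dH$, which gives $\RN$ and $\RF$. Under the hypotheses of $\RA$ we have $\dH(v,w_2\cup x)=\dH(v,w_2)+|x|>\dH(v,w_1)$, which gives its conclusion.
\end{proof}

\noindent
The operators $\dmin$, $\dmax$ and $\smax$ satisfy $\R_1$, $\R_3$, $\R_4$ and \eqref{eq:nearest} by definition, since $\dH(v,\mu)$ does not depend on $w$. They therefore satisfy the basic postulates, as does any operator equivalent to one of them. Moreover, since $\dH(\emptyset,w)=|w|$ and $\dH(A,w)=|A|-|w|$, under the basic postulates \emph{$\epsilon$ selects the models of least size and $\alpha$ selects those of greatest size}.

\section{Failure of the Best-of-Worst Postulates}\label{sec:failure}
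We recall the ninth postulate of \cite{Haret}. For each $v\in[\phi]$ take a separate set $x_v$ of $\dH(v,\mu)$ unused atoms, and let $v^*$ be the union of $v$ and the sets $x_{v'}$ with $v'\ne v$. Put
\[
\sigma_{\phi,\mu}=\epsilon\circ\bigvee_{v\in[\phi]}\big(\alpha\circ f_{v^*}(\mu)\big).
\]
The postulate is:
\begin{description}
\item[($\BOWS$)] $\phi\circ\mu\equiv\big(\bigvee_{v\in[\phi]}f_{v^*}(\sigma_{\phi,\mu})\big)\land\mu$.
\end{description}
Postulate $\BOW$ is obtained by writing $v$ for $v^*$ in both formulas. Theorem~3 of \cite{Haret} asserts that $\circ$ satisfies the basic postulates and $\BOWS$ if and only if $\circ\equiv\smax$. Theorem~2 there asserts that $\circ$ satisfies the basic postulates, $\R_5$, $\R_6$ and $\BOW$ if and only if $\circ\equiv\dmax$.

\begin{proposition}\label{prop:failure}
Suppose that $|A|\ge2$.
\begin{enumerate}
\item[(i)] The operator $\smax$ violates $\BOWS$, and $\dmax$ violates $\BOW$. This remains so whatever formula is used in place of $\sigma_{\phi,\mu}$.
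\item[(ii)] No operator satisfying the basic postulates satisfies $\BOWS$ or $\BOW$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take distinct atoms $a,b$ and let $[\mu]=\{\emptyset,a,b,ab\}$. Both priors used below entail $\mu$. For their models $v$ we thus have $\dH(v,\mu)=0$, so that $v^*=v$, surprise equals distance, and the two postulates coincide.

(i) Let $[\phi]=\{\emptyset,a,b\}$. By Table~\ref{tab:counter}, both operators return the single model $\emptyset$. Let $\sigma$ be any formula. If $\big(\bigvee_{v\in[\phi]}f_v(\sigma)\big)\land\mu$ has a model, then $\sigma$ has a model $z\subseteq\{a,b\}$. In that case $z$, $z\sd a$ and $z\sd b$ are three distinct models of the conjunction. So the conjunction never has exactly one model.

(ii) Let the prior be $\epsilon$. By Lemma~\ref{lem:complete}, $[\sigma_{\epsilon,\mu}]=[\epsilon\circ(\alpha\circ\mu)]=\{ab\}$. Either postulate then gives $[\epsilon\circ\mu]=\{ab\}$, whereas Lemma~\ref{lem:complete} gives $[\epsilon\circ\mu]=\{\emptyset\}$.
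\end{proof}

\begin{table}\centering
\begin{tabular}{rcccc}
\toprule
$\dH$ & $\emptyset$ & $a$ & $b$ & $\max$\\\midrule
$\emptyset$ & $0$ & $1$ & $1$ & $\mathbf{1}$\\
$a$ & $1$ & $0$ & $2$ & $2$\\
$b$ & $1$ & $2$ & $0$ & $2$\\
$ab$ & $2$ & $1$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\caption{The counterexample. Columns are models of $\phi$ and rows are models of $\mu$. Each entry is both a distance and a relative surprise.}
\label{tab:counter}
\end{table}

\noindent
In each of the two assertions, then, the `if' direction is false and the `only if' direction holds vacuously. Part (i) depends neither on the reading of $\RA$ nor on the number of unused atoms.

The proof exposes two separate faults. The formula $\sigma_{\phi,\mu}$ maximizes down the columns of the table, although the operator maximizes along its rows. In addition, flipping back by every model of $\phi$ loses track of the row from which a selected entry came.

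\section{Characterizing the Hamming Surprise Min-Max Operator}\label{sec:surprise}
We remove both faults by keeping one formula for each row. Fix $\circ$, $\phi$ and $\mu$. For $v\in[\phi]$, let $\kappa_v$ describe the outcomes that $v$ would accept if they were offered alongside $\mu$:
\[
[\kappa_v]=\{u\subseteq A\mid u\in[\phi_v\circ(\mu\lor\phi_u)]\}.
\]
For $v\in[\phi]$ and $w\in[\mu]$, define the \emph{entry}, \emph{row} and \emph{best-row} formulas
\[
\delta_{v,w}=\epsilon\circ f_w(\kappa_v),\qquad
\rho_w=\alpha\circ\bigvee_{v\in[\phi]}\delta_{v,w},\qquad
\tau=\epsilon\circ\bigvee_{w\in[\mu]}\rho_w.
\]
The corrected postulate accepts an outcome when its row survives the last revision:
\begin{description}
\item[($\BOWSnew$)] $[\phi\circ\mu]=\{w\in[\mu]\mid\rho_w\models\tau\}$.
\end{description}
Like $\BOWS$, it expresses an arbitrary revision through revisions of complete formulas. It does not by itself impose the Hamming distance: the trivial operator $\phi\circ\mu=\mu$ satisfies it as well.

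\begin{lemma}\label{lem:rows}
If $\circ$ satisfies the basic postulates, then, for every consistent $\phi$ and every $\mu$,
\[
\{w\in[\mu]\mid\rho_w\models\tau\}=[\phi\smax\mu].
\]
\end{lemma}
\begin{proof}
Both sides are empty if $\mu$ is inconsistent. Otherwise take $v\in[\phi]$ and $w\in[\mu]$, and let $m=\dH(v,\mu)$, so that $m\le\dH(v,w)$. By \eqref{eq:nearest}, $[\kappa_v]$ is the ball $\{u\mid\dH(v,u)\le m\}$. For $u$ in this ball the triangle inequality gives
\[
|w\sd u|\ge\dH(v,w)-m=\sH^\mu(v,w),
\]
with equality when $u$ is obtained from $v$ by flipping $m$ atoms of $v\sd w$. Since $\epsilon$ selects models of least size, $\delta_{v,w}$ is consistent and all its models have size $\sH^\mu(v,w)$.

Since $\alpha$ selects models of greatest size, $\rho_w$ is consistent and all its models have size $M(w)=\max_{v\in[\phi]}\sH^\mu(v,w)$. Hence $\tau$ keeps all the models of $\rho_w$ if $w$ minimizes $M$ on $[\mu]$, and none of them otherwise.
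\end{proof}

\begin{theorem}\label{th:surprise}
Let $A$ be any finite set of atoms. A revision operator $\circ$ on consistent priors satisfies $\R_1$, $\R_3$, $\R_4$, $\R_5^c$, $\R_6^c$, $\RN$, $\RA$, $\RF$ and $\BOWSnew$ if and only if $\circ\equiv\smax$.
\end{theorem}
\begin{proof}
Either side implies the basic postulates: the left lists them, and the right yields them by Lemma~\ref{lem:complete}. Given the basic postulates, Lemma~\ref{lem:rows} shows that $\BOWSnew$ holds exactly when $\circ\equiv\smax$.
\end{proof}

\noindent
The theorem extends to inconsistent $\phi$ under the convention that $\phi\smax\mu\equiv\mu$ in that case. Indeed, every $\rho_w$ is then inconsistent by $\R_1$, so both sides in Lemma~\ref{lem:rows} equal $[\mu]$.

\begin{example}
Let $A=\{a,b,c\}$, $[\phi]=\{a,b\}$ and $[\mu]=\{ac,abc\}$, an instance for which \cite{Haret} introduces three further atoms. Under the basic postulates $[\kappa_a]=\{\emptyset,a,ab,ac\}$, while $[\kappa_b]$ contains every interpretation except $ac$. The entries and rows are
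\begin{align*}
[\delta_{a,ac}]&=\{\emptyset\}, & [\delta_{b,ac}]&=\{a,b,c\}, & [\rho_{ac}]&=\{a,b,c\},\\
[\delta_{a,abc}]&=\{b,c\}, & [\delta_{b,abc}]&=\{\emptyset\}, & [\rho_{abc}]&=\{b,c\}.
\end{align*}
The models of $\tau$ are $a$, $b$ and $c$. Both rows entail $\tau$, so $\BOWSnew$ returns $\{ac,abc\}$. These two outcomes do have the same maximal surprise, namely $1$.
\end{example}

\noindent
Haret's interpretations $v^*$ can also serve to define the entries, provided that $A$ contains pairwise disjoint sets $x_v$ of the required sizes that avoid all models of $\phi$ and $\mu$. Then $|v^*\sd w|=\sH^\mu(v,w)+\sum_{v'\in[\phi]}|x_{v'}|$, and the sum depends on neither $v$ nor $w$. The last paragraph of the proof of Lemma~\ref{lem:rows} therefore applies with $\phi_{v^*\sd w}$ in place of $\delta_{v,w}$. Such sets need not exist, however, as $[\phi]=\{\emptyset,A\}$ and $[\mu]=\{A\}$ show for nonempty $A$. The formulas $\kappa_v$ are always available.

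\section{Characterizing the Dalal and Hamming Distance Min-Max Operators}\label{sec:others}
For the Dalal operator, Haret sets $\beta=\epsilon\circ\bigvee_{v\in[\phi]}f_v(\mu)$ and uses the following postulate, which needs no correction:
\begin{description}
\item[($\BOB$)] $\phi\circ\mu\equiv\big(\bigvee_{v\in[\phi]}f_v(\beta)\big)\land\mu$.
\end{description}
For the distance min-max operator, we set $\pi_w=\alpha\circ f_w(\phi)$ and replace $\BOW$ by:
\begin{description}
\item[($\BOWnew$)] $[\phi\circ\mu]=\{w\in[\mu]\mid\pi_w\models\epsilon\circ\bigvee_{u\in[\mu]}\pi_u\}$.
\end{description}

\begin{theorem}\label{th:others}
Let $A$ be any finite set of atoms and $\circ$ a revision operator on consistent priors.
\begin{enumerate}
\item[(i)] $\circ$ satisfies the basic postulates and $\BOB$ if and only if $\circ\equiv\dmin$.
\item[(ii)] $\circ$ satisfies the basic postulates and $\BOWnew$ if and only if $\circ\equiv\dmax$.
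\end{enumerate}
Both statements also hold with $\R_5$ and $\R_6$ in place of $\R_5^c$ and $\R_6^c$.
\end{theorem}
\begin{proof}
As in Theorem~\ref{th:surprise}, it suffices to evaluate the right-hand side of the additional postulate under the basic postulates, for consistent $\mu$.

(i) Let $k$ be the least distance between a model of $\phi$ and a model of $\mu$. For $v\in[\phi]$ and $w\in[\mu]$, we have $w\in[f_v(\beta)]$ iff $v\sd w\in[\beta]$ iff $\dH(v,w)=k$. The right-hand side of $\BOB$ is thus equivalent to $\phi\dmin\mu$.

(ii) Each $\pi_w$ is consistent, and all its models have size $\max_{v\in[\phi]}\dH(v,w)$. The entailment in $\BOWnew$ thus holds exactly when $w$ minimizes this number on $[\mu]$.

Finally, both operators minimize on $[\mu]$ a function that does not depend on $\mu$, and so they satisfy $\R_5$ and $\R_6$ without restriction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
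The characterization of the Hamming surprise min-max operator in \cite{Haret} fails as printed, and becomes true when $\BOWS$ is replaced by $\BOWSnew$. Its proof then comes down to two facts: the basic postulates make a complete prior choose its nearest outcomes, and relative surprise is the distance to the set of outcomes that such a prior would accept.

Like the postulate it replaces, $\BOWSnew$ spells out how the verdicts of the individual models of the prior are combined. We leave open whether it can be exchanged for independently motivated conditions, such as those that characterize minimax regret in decision theory \cite{Milnor}.

\end{document}
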